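# Exponential and Polynomial Work Bounds for Inexact Projected Gradient Methods with Feasible Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Inexact Spectral Projected Gradient method (ISPG) of Birgin, Martínez and Raydan minimizes a smooth function on an intersection of convex sets. It interrupts Dykstra's algorithm early and pulls the result back toward the current iterate. We determine its total work, assuming a Lipschitz gradient, a bounded level set, an interior starting point and fixed algorithmic parameters. For convex objectives, the worst-case number of Dykstra cycles needed for accuracy $\varepsilon$ is $\exp(\Theta(1/\varepsilon))$, already for two sets in $\mathbb R^3$. The obstacle is not specific to Dykstra's algorithm. In high dimension, every deterministic or randomized feasible method that takes bounded Euclidean gradient steps and aims at exterior approximations of the projection needs exponentially many oracle calls. Pulling back toward the initial point removes the obstacle. With this change and an accelerated inner iteration, $O(\varepsilon^{-2})$ cycles suffice in the convex case, and $O(\varepsilon^{-3})$ cycles give an $\varepsilon$-stationary point without convexity.

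**Key words:** Projected gradient, inexact projections, Dykstra's algorithm, feasible methods, oracle complexity.

**AMS Subject Classification:** 65K05, 90C25, 90C30, 90C60.

## 1 Introduction

This work deals with the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\Omega_1\cap\dots\cap\Omega_p,\tag{1}$$

where $f$ is continuously differentiable near $\Omega$ and each $\Omega_i\subset\mathbb R^n$ is a closed convex set with an available projection $P_i$.

The Spectral Projected Gradient method [3] needs the projection onto $\Omega$ itself. Birgin, Martínez and Raydan [4] removed that requirement. Their method, ISPG, runs Dykstra's algorithm [5], restores feasibility by moving toward the current iterate, and stops once a dual bound certifies a fixed fraction of the optimal model decrease. All its iterates are interior. A version for linear inequalities appeared in [1].

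The point of stopping early is to save projections. However, [4] proves convergence without counting them. Later analyses of related methods [8, 10, 20] bound the number of outer iterations, and [10] also treats linearly convergent inner solvers. To our knowledge, the total work of ISPG on general convex sets has not been determined. We prove three results about it. The upper bounds assume a Lipschitz gradient, a bounded level set and an interior starting point, and the parameters of the method are held fixed.

1. On convex problems, ISPG needs $\exp(\Theta(1/\varepsilon))$ Dykstra cycles in the worst case, although $O(1/\varepsilon)$ outer iterations suffice. On one fixed convex problem in $\mathbb R^3$, its error after $N$ cycles is at least a constant times $(\log N)^{-2}$.

2. Faster inner solvers, whose use is suggested in [4], need not help. Call $y$ an *exterior* approximation of $P_\Omega(b)$ if $\|y-b\|\le\operatorname{dist}(b,\Omega)$. Projections onto outer approximations of $\Omega$ are of this kind, and so are minimizers of exterior penalty functions. In high dimension, every feasible method with bounded Euclidean gradient steps that aims at such points needs $\exp(c/\varepsilon)$ oracle calls. This holds for any inner solver, warm start, stopping rule and line search.

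3. If feasibility is restored by moving toward $x_0$, the work is polynomial, for nonconvex $f$ as well. The spectral step, the nonmonotone line search and the interior iterates are all retained.

The lower bounds have a common cause. A step aimed outside $\Omega$ shrinks the distance to the optimal face by a constant factor, even when nearly all the remaining error lies along that face. The next trial point is useful only if its infeasibility is comparable to this distance. The method is therefore forced to solve one part of the problem with exponential accuracy.

The closest earlier phenomena are the jamming of feasible direction methods [18], against which one tilts the direction inward [15], and the failure of certain interior point methods [16]. In those examples convergence is lost. Here convergence holds, and the failure lies in the cost. Methods that allow infeasible iterates, such as [7], are outside the scope of our lower bounds.

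Our tools have the following sources. Sublinear rates for Dykstra-type algorithms on sets of unbounded curvature are studied in [17]. The hidden chain in Section 4.2 follows [12, 19]. Radial retraction toward a fixed point is a known device; see [14]. The inner estimates use the dual view of Dykstra's algorithm [9] and standard arguments for block descent [2, 6] and acceleration [11, 13].

Section 2 states the outer algorithm and counts its iterations. Section 3 describes the inner procedures and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 discusses their scope.

## 2 A general model algorithm and its iteration count

We use the Euclidean norm, write $B(x,\rho)$ for closed balls, and put $g_k=\nabla f(x_k)$ and $f_*=\min_\Omega f$. Given $x_k\in\Omega$ and $\lambda_k>0$, define

$$Q_k(d)=\frac{\|d\|^2}{2\lambda_k}+g_k^Td,\qquad q_k=-\min\{Q_k(d)\mid x_k+d\in\Omega\}.\tag{2}$$

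We call $x_k$ *$\varepsilon$-stationary* if $q_k\le\varepsilon^2$. This implies $\|P_\Omega(x_k-\lambda_kg_k)-x_k\|\le\sqrt{2\lambda_k}\,\varepsilon$. We call $x_k$ *$\varepsilon$-optimal* if $f(x_k)-f_*\le\varepsilon$. Throughout, $0<\varepsilon\le1$.

The following is the model algorithm of [4] with the spectral metric.

**Algorithm 2.1: Outer iteration**

Let $\eta,\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, $0<\lambda_{\min}\le\lambda_0\le\lambda_{\max}$, an integer $M\ge1$ and $x_0\in\Omega$ be given.

**Step 1.** *Direction.* If $q_k=0$, stop. Otherwise, find $d_k$ with

$$x_k+d_k\in\Omega,\qquad Q_k(d_k)\le-\eta q_k.\tag{3}$$

**Step 2.** *Line search.* Let $V_k$ be the largest value of $f$ at the last $\min(k+1,M)$ iterates. Starting from $\alpha=1$, replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$ until

$$f(x_k+\alpha d_k)\le V_k+\gamma\alpha g_k^Td_k.\tag{4}$$

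Call the result $\alpha_k$, and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** *Spectral step.* Let $\lambda_{k+1}$ be the point of $[\lambda_{\min},\lambda_{\max}]$ nearest to

$$\frac{\|x_{k+1}-x_k\|^2}{(x_{k+1}-x_k)^T(g_{k+1}-g_k)}.$$

If the denominator is not positive, put $\lambda_{k+1}=\lambda_{\max}$.

**Assumption A.** We have $B(x_0,r)\subset\Omega$ with $r>0$. The level set $\{x\in\Omega\mid f(x)\le f(x_0)\}$ lies in $B(x_0,D)$, and $\|\nabla f\|\le G$ on it. The gradient is $L$-Lipschitz on $\Omega\cap B(x_0,D+2\lambda_{\max}G)$.

The letters $c$ and $C$ denote positive constants that depend only on $p,r,D,G,L$ and the algorithmic parameters. They do not depend on $n$.

**Lemma 2.1.** *Under Assumption A, Algorithm 2.1 reaches an $\varepsilon$-stationary point within $C\varepsilon^{-2}$ iterations. If $f$ is convex, then $q_k\ge c(f(x_k)-f_*)^2$, and an $\varepsilon$-optimal point is reached within $C/\varepsilon$ iterations.*

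*Proof.* By (3),

$$-g_k^Td_k\ge\eta q_k+\|d_k\|^2/(2\lambda_k).\tag{5}$$

Hence $V_k$ is nonincreasing, the iterates stay in the level set, and $\|d_k\|\le2\lambda_{\max}G$. For $\alpha\in[0,1]$ it follows that

$$f(x_k+\alpha d_k)-f(x_k)\le\alpha g_k^Td_k+\tfrac L2\alpha^2\|d_k\|^2\le\alpha(1-L\lambda_k\alpha)g_k^Td_k.\tag{6}$$

So (4) holds whenever $\alpha\le(1-\gamma)/(L\lambda_{\max})$. Consequently $\alpha_k\ge c$ and

$$f(x_{k+1})\le V_k-cq_k.\tag{7}$$

Thus $M$ consecutive iterations with $q_k>\varepsilon^2$ lower $V_k$ by $c\varepsilon^2$. Since $f(x_0)-f_*\le GD+LD^2/2$, the first claim follows.

Now let $f$ be convex, let $x_*$ be a minimizer, and put $E_k=f(x_k)-f_*$. Using $d=t(x_*-x_k)$ in (2) gives $q_k\ge tE_k-2t^2D^2/\lambda_{\min}$ for $t\in[0,1]$. As $E_k\le C$, we may take $t$ to be a small multiple of $E_k$, and we obtain $q_k\ge cE_k^2$.

Inequalities (5) and (6), with $\alpha=\min(1,1/(2L\lambda_{\max}))$, give $\|d_k\|^2\le CE_k$. The first inequality in (6) then gives $E_{k+1}\le C_1E_k$ for a constant $C_1$.

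Put $W_k=V_k-f_*$ and let $k\le j<k+M$. If $E_j\le W_k/(2C_1)$, then $E_{j+1}\le W_k/2$. Otherwise $E_{j+1}\le W_k-cW_k^2$ by (7). Since $W_k\le C$, the two cases together give $W_{k+M}\le W_k-cW_k^2$. Therefore $W_k\le C/k$. □

## 3 Computing approximate projections

Fix $k$ and put $b=x_k-\lambda_kg_k$. Then

$$2\lambda_kQ_k(y-x_k)=\|y-b\|^2-\|\lambda_kg_k\|^2.\tag{8}$$

A *cycle* started from increments $z=(z_1,\dots,z_p)$ computes

$$y_0=b-\sum_iz_i,\qquad y_i=P_i(y_{i-1}+z_i),\qquad z_i^+=z_i+y_{i-1}-y_i\quad(i=1,\dots,p).$$

Our increments have the opposite sign to those of [4]. Let $h_i$ be the support function of $\Omega_i$, and define

$$\Phi(z)=\min_y\Big\{\|y-b\|^2+2\sum_i\big(z_i^Ty-h_i(z_i)\big)\Big\}.\tag{9}$$

Taking $y=P_\Omega(b)$ shows that $\Phi(z)\le\operatorname{dist}(b,\Omega)^2$. The vector $z_i^+$ is normal to $\Omega_i$ at $y_i$, and $y_p=b-\sum_iz_i^+$. Hence this bound can be computed after each cycle:

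$$\Phi(z^+)=\|y_p-b\|^2+2\sum_i(z_i^+)^T(y_p-y_i).\tag{10}$$

We use two inner solvers. Both start from $z^0=0$ and $y^0=b$, and perform one cycle for each $\ell\ge1$.

*Dykstra's algorithm* starts cycle $\ell$ from $z^{\ell-1}$ and puts $z^\ell=z^+$, $y^\ell=y_p$.

The *accelerated algorithm* uses $T_\ell=\ell(\ell+1)/2$ and $\hat z^0=0$. It starts cycle $\ell$ from $(T_{\ell-1}z^{\ell-1}+\ell\hat z^{\ell-1})/T_\ell$ and puts

$$z^\ell=z^+,\qquad\hat z_i^\ell=\hat z_i^{\ell-1}+\frac{\ell}{2p^2}(y_0-y_i),\qquad y^\ell=\frac{T_{\ell-1}y^{\ell-1}+\ell y_0}{T_\ell}.$$

For both solvers, define

$$c_\ell=\Phi(z^\ell),\qquad a_\ell=\frac{c_\ell-\|\lambda_kg_k\|^2}{2\lambda_k}.$$

By (8), $a_\ell\le-q_k$. For Dykstra's algorithm, identity (27) of [4] shows that these are the numbers defined in (25) and (34) of that paper.

**Algorithm 3.1: Inner iteration**

Let $\beta,\eta'\in(0,1)$ and $\eta=\beta\eta'$. Choose either the *moving anchor* $\hat x=x_k$ or the *fixed anchor* $\hat x=x_0$.

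**Step 1.** *Pull back.* For $\ell=0,1,\dots$, compute $y^\ell$, $a_\ell$ and

$$\alpha_{\max}^\ell=\sup\{\alpha\ge0\mid\hat x+\alpha(y^\ell-\hat x)\in\Omega\},\qquad x^\ell=\hat x+\min(1,\alpha_{\max}^\ell)(y^\ell-\hat x),$$

until

$$Q_k(x^\ell-x_k)\le\eta'a_\ell.\tag{11}$$

**Step 2.** *Keep the iterate interior.* With the moving anchor, put $d_k=\min(1,\beta\alpha^\ell_{\max})(y^\ell-x_k)$. With the fixed anchor, put $d_k=\beta(x^\ell-x_k)$.

**Remarks**

1. Dykstra's algorithm with the moving anchor is ISPG. We omit the additional termination test of [4], which acts only when $q_k$ is below a user tolerance.

2. With either anchor, $d_k=\omega(x^\ell-x_k)$ for some $\omega\in[\beta,1]$, so (3) follows from (11) by convexity. The convergence theorem of [4] therefore also covers the fixed anchor.

3. With either anchor, $x_k+d_k/\beta\in\Omega$. If $B(x_0,r)\subset\Omega$, it follows by induction that

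$$B\big(x_k,(1-\beta)^kr\big)\subset\Omega.\tag{12}$$

**Theorem 3.1.** *Let Assumption A hold, and let Algorithm 3.1 supply the directions.*

*(a) With the moving anchor, either inner solver and convex $f$, an $\varepsilon$-optimal point is reached within $\exp(C/\varepsilon)$ cycles.*

*(b) With the fixed anchor, the total number of cycles is at most the following.*

| | Dykstra's algorithm | Accelerated algorithm |
|---|---|---|
| $\varepsilon$-stationary point | $C\varepsilon^{-4}$ | $C\varepsilon^{-3}$ |
| $\varepsilon$-optimal point, $f$ convex | $C\varepsilon^{-3}$ | $C\varepsilon^{-2}$ |

Three lemmas prepare the proof. Write $\delta(y)=\max_i\operatorname{dist}(y,\Omega_i)$.

**Lemma 3.1.** *If $B(x,\rho)\subset\Omega$ with $\rho>0$, then $(\rho y+\delta(y)x)/(\rho+\delta(y))\in\Omega$ for every $y$.*

*Proof.* Fix $i$ and write $y=P_i(y)+\delta(y)u$ with $\|u\|\le1$. The point in question is a convex combination of $P_i(y)$ and $x+\rho u$. Both lie in $\Omega_i$. □

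**Lemma 3.2.** *For a cycle started from $z$, put*

$$e^2=\sum_{i=1}^p\|y_i-y_{i-1}\|^2,\qquad\Lambda(z')=\|y_0-b\|^2+2\sum_i(z_i')^T(y_0-y_i).$$

*Then $\Lambda\ge\Phi$ everywhere, and $\Phi(z^+)=\Lambda(z)+e^2$.*

*Proof.* For the inequality, take $y=y_0$ in (9) and use $h_i(z_i')\ge(z_i')^Ty_i$. For $z'=z^+$ the latter is an equality, and the minimum in (9) is attained at $y_p$. Hence $\Lambda(z^+)=\Phi(z^+)+\|y_0-y_p\|^2$. Moreover,

$$\Lambda(z^+)-\Lambda(z)=2\sum_i(y_{i-1}-y_i)^T(y_0-y_i)=e^2+\|y_0-y_p\|^2.$$

Subtracting the two identities gives the result. □

**Lemma 3.3.** *Let Assumption A hold and let $0<\tau\le1$. Then*

$$\delta(y^\ell)\le\tau,\qquad\|y^\ell-b\|^2\le c_\ell+\tau\tag{13}$$

*for some $\ell\le C/\tau$ with Dykstra's algorithm, and for some $\ell\le C/\sqrt\tau$ with the accelerated algorithm. All points $y^\ell$ of the accelerated algorithm are exterior.*

*Proof.* Place the origin at $x_0$ and put $R=D+\lambda_{\max}G$, so that $\|b\|\le R$. Lemma 3.1 and the convexity of $\|\cdot-b\|^2$ give, for every $y$,

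$$\operatorname{dist}(b,\Omega)^2\le\|y-b\|^2+R^2\delta(y)/r.\tag{14}$$

Consider Dykstra's algorithm, and let $e_\ell$ be the value of $e$ in cycle $\ell$. Lemma 3.2 gives $c_\ell\ge c_{\ell-1}+e_\ell^2$, so $c_\ell\ge c_0=0$. We also have $h_i(z_i)\ge r\|z_i\|$ and

$$\Phi(z)=\|b\|^2-\Big\|b-\sum_iz_i\Big\|^2-2\sum_ih_i(z_i).$$

Therefore $\sum_i\|z_i^\ell\|\le R^2/(2r)$. Since $\|y_i-y_p\|\le\sqrt p\,e_\ell$, equation (10) yields

$$\delta(y^\ell)\le Ce_\ell,\qquad\|y^\ell-b\|^2-c_\ell\le Ce_\ell.\tag{15}$$

By (14) and (15), the gap $u_\ell=\operatorname{dist}(b,\Omega)^2-c_\ell$ satisfies $u_\ell\le C_2e_\ell$ for a constant $C_2\ge R$. Thus $u_{\ell-1}\ge u_\ell+u_\ell^2/C_2^2$ and $u_\ell\le C_2^2$. While $u_\ell>0$, these imply $1/u_\ell\ge1/u_{\ell-1}+1/(2C_2^2)$. Hence $u_m\le2C_2^2/m$ for every $m\ge1$. Since $\sum_{\ell>m}e_\ell^2\le u_m$, some $\ell\in(m,2m]$ has $e_\ell\le\sqrt2C_2/m$. Now (15) gives (13).

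For the accelerated algorithm, Lemma 3.2 and the fact that $\Lambda$ is affine give

$$T_\ell c_\ell\ge T_{\ell-1}c_{\ell-1}+\ell\|y_0-b\|^2+2\ell\sum_i(\hat z_i^{\ell-1})^T(y_0-y_i)+T_\ell e^2.$$

We have $\sum_i\|y_0-y_i\|^2\le p^2e^2$ and $T_\ell\ge\ell^2/2$. So the last two terms add up to at least $2p^2\sum_i(\|\hat z_i^\ell\|^2-\|\hat z_i^{\ell-1}\|^2)$. Also, $2p^2\hat z_i^\ell/T_\ell$ is the difference between $y^\ell$ and an average of points of $\Omega_i$. Summing over the cycles and using convexity, we get

$$\|y^\ell-b\|^2+\frac{T_\ell}{2p^2}\delta(y^\ell)^2\le c_\ell\le\operatorname{dist}(b,\Omega)^2.$$

Thus $y^\ell$ is exterior and the second inequality in (13) holds. Comparison with (14) gives $\delta(y^\ell)\le2p^2R^2/(rT_\ell)$, which proves the first. □

*Proof of Theorem 3.1.* Suppose that $B(\hat x,\rho)\subset\Omega$ with $0<\rho\le r$, and that (13) holds. By Lemma 3.1, the weight of $\hat x$ in $x^\ell$ is at most $\tau/\rho$. For both anchors $\|\hat x-b\|\le R$, so $\|x^\ell-b\|^2\le c_\ell+\tau+R^2\tau/\rho$. By (8),

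$$Q_k(x^\ell-x_k)\le a_\ell+C\tau/\rho.\tag{16}$$

Since $a_\ell\le-q_k$, test (11) holds when $C\tau/\rho\le(1-\eta')q_k$. As $\rho q_k\le C$, iteration $k$ takes at most $C/(\rho q_k)$ cycles of Dykstra's algorithm, or $C/\sqrt{\rho q_k}$ accelerated cycles.

By Lemma 2.1, $q_k\ge c\varepsilon^2$ until the required point is reached. For the fixed anchor take $\rho=r$. For the moving anchor take $\rho=(1-\beta)^kr$, by (12). Summing over the iterations counted in Lemma 2.1 proves both parts. □

## 4 Lower bounds

### 4.1 A test problem for ISPG

Write $x=(u,v,s)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. For a continuously differentiable function $\varphi$, let

$$f(x)=u+v+\varphi(s),\qquad\Omega_1=\{x\mid v\ge\tfrac23|u|^{3/2}\},\qquad\Omega_2=\{x\mid v\le u\}.\tag{17}$$

Projecting onto $\Omega_1$ only requires solving a quartic equation. The starting point is taken in the nonempty open set

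$$U=\{x\mid0<u<\lambda_{\min}/2,\ \ \tfrac23u^{3/2}<v<\eta'u/8\}\subset\Omega.$$

**Theorem 4.1.** *Apply ISPG to (17), with any $\varphi$, any admissible parameters and any $x_0\in U$. Put $\Gamma=100(1+1/\lambda_{\min})^2$. Then iteration $k$ takes at least*

$$\frac1\Gamma\exp\Big(\frac\eta4\sum_{j<k}\alpha_j\Big)$$

*cycles.*

We first describe the inner iterates.

**Lemma 4.1.** *If $x_k=(u,v,s)\in U$, then, for every $\ell\ge1$,*

$$y^\ell=\big(-\tau_\ell,\,-\tau_\ell,\,s-\lambda_k\nabla\varphi(s)\big)\quad\text{with}\quad\tau_\ell\ge(\Gamma\ell)^{-2}.$$

*Proof.* The projections leave the last component unchanged, so we work in the plane. Write $\lambda=\lambda_k$. We show by induction that each cycle starts with $z_2=\mu(-1,1)$, where $0\le\mu<\lambda-u$. This is true for the first cycle.

The point projected onto $\Omega_1$ is $b-z_2=(-A,-B)$, where

$$A=\lambda-u-\mu,\qquad B=\lambda-v+\mu.$$

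Here $0<A<B$ and $\lambda/2\le B\le2\lambda$. The outward normal to $\Omega_1$ at $(-t,\frac23t^{3/2})$ is $(-\sqrt t,-1)$. Hence $y_1=(-t,\frac23t^{3/2})$, where $t>0$ solves

$$A=t+B\sqrt t+\tfrac23t^2.$$

In particular,

$$t<A,\qquad\sqrt t<A/B<1,\qquad A\le(2\lambda+2)\sqrt t.\tag{18}$$

The point $y_1+z_2$ lies outside $\Omega_2$. Its projection is $y_2=(-\tau,-\tau)$, and

$$\tau=\tfrac12\big(t-\tfrac23t^{3/2}\big)\ge t/6,\qquad\mu^+-\mu=\tfrac12\big(t+\tfrac23t^{3/2}\big)\le5t/6.$$

So the next value of $A$ satisfies $A/6\le A^+<A$, which closes the induction. Furthermore,

$$\frac1{A^+}-\frac1A\le\frac{5t}{A^2}\le\frac5{B^2}\le\frac{20}{\lambda^2}.$$

Initially $A\ge\lambda/2$. In cycle $\ell$, therefore, $1/A\le2/\lambda+20(\ell-1)/\lambda^2$. By (18), $1/\sqrt t\le40\ell(1+1/\lambda)^2$. The claim now follows from $\tau\ge t/6$. □

*Proof of Theorem 4.1.* Assume that $x_k=(u,v,s)\in U$, and put $\lambda=\lambda_k$ and $H=\lambda\|\nabla\varphi(s)\|^2$. The feasible step $(-u,-v,-\lambda\nabla\varphi(s))$ shows that

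$$q_k\ge u+v-\frac{u^2+v^2}{2\lambda}+\frac H2\ge\frac34u+\frac H2.$$

Suppose that (11) holds at index $\ell$. Put $\alpha=\min(1,\alpha_{\max}^\ell)$ and $d=\alpha(y^\ell-x_k)$. Since $v\ge0$ on $\Omega$, we have $d_v\ge-v$. Also, $d_u-d_v$ equals $0$ if $\ell=0$, and $-\alpha(u-v)$ if $\ell\ge1$. Therefore

$$\eta'\Big(\frac34u+\frac H2\Big)\le-Q_k(d)\le-g_k^Td\le2v+\alpha(u+H).$$

As $2v<\eta'u/4$, we conclude that $\alpha\ge\eta'/2$.

For $\ell=0$, feasibility would give $\alpha\le v/\lambda<\eta'/16$. So $\ell\ge1$, and feasibility gives $(1-\alpha)v-\alpha\tau_\ell\ge0$. Hence $\alpha=\alpha_{\max}^\ell<1$ and

$$\tau_\ell\le2v_k/\eta'.\tag{19}$$

The next iterate is $x_k+\omega_k(y^\ell-x_k)$, where $\omega_k=\alpha_k\beta\alpha\in[\eta\alpha_k/2,\alpha_k)$. By Lemma 4.1,

$$v_{k+1}<(1-\omega_k)v_k,\qquad u_{k+1}-v_{k+1}=(1-\omega_k)(u_k-v_k),\qquad s_{k+1}=s_k-\omega_k\lambda_k\nabla\varphi(s_k).\tag{20}$$

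Thus $u_k$ and $v_k/(u_k-v_k)$ both decrease. Since $x_{k+1}$ is interior, it lies in $U$. By induction, (19) and (20) hold for every $k$, and

$$v_k\le v_0\exp\Big(-\frac\eta2\sum_{j<k}\alpha_j\Big).$$

On $\Omega$ we have $u\le9/4$, so $2v_0/\eta'<u_0/4<1$. The theorem follows from (19) and Lemma 4.1. □

**Corollary 4.1.** *Fix any admissible parameters of ISPG.*

*(a) There are values of $r,D,G,L$ such that, for every $\varepsilon\in(0,1]$, some convex problem (17) in $\mathbb R^3$ satisfies Assumption A and requires at least*

$$\frac1{2\Gamma}\exp\Big(\frac{\eta}{4\lambda_{\max}\varepsilon}\Big)$$

*cycles to reach an $\varepsilon$-optimal point. By Theorem 3.1(a), the worst case over this class is $\exp(\Theta(1/\varepsilon))$.*

*(b) Let $f=u+v+s^4/4$ on $\mathbb R^3$, and let $x_0\in U$ have $0<s_0\le(2\lambda_{\max})^{-1/2}$. Every iterate obtained within $N\ge2$ cycles has error at least $c(\log N)^{-2}$, where $c$ also depends on $s_0$.*

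*(c) Let $x_0\in U$, and let $\varphi$ be any convex quadratic with $\|\nabla^2\varphi\|\le1/\lambda_{\min}$. Put $J=1+\lfloor\log_2(\lambda_{\max}/\lambda_{\min})\rfloor$. Then iteration $k$ takes at least*

$$\Gamma^{-1}\exp\big(\eta\sigma_1(1-\gamma)\lfloor k/J\rfloor/8\big)$$

*cycles. So the growth rate depends only logarithmically on the safeguards.*

*Proof.* (a) Fix $x_0\in U$ with $s_0=3$, and take

$$\varphi(s)=\varepsilon\sqrt{1+s^2}+\tfrac12[\,|s|-3\,]_+^2.$$

Assumption A holds with constants independent of $\varepsilon$. An $\varepsilon$-optimal point has $s\le\sqrt3<2$. Let $K$ be the first index with $s_K<2$. For $j<K$, (20) gives $0\le s_j-s_{j+1}\le\alpha_j\lambda_{\max}\varepsilon$. Hence $\sum_{j<K-1}\alpha_j\ge1/(\lambda_{\max}\varepsilon)-1$. Apply Theorem 4.1 to iteration $K-1$.

(b) By (20), $s_{j+1}=(1-t_j)s_j$ with $0\le t_j\le\alpha_j\lambda_{\max}s_j^2\le1/2$. Since $(1-t)^{-2}\le1+6t$ on $[0,1/2]$,

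$$s_k^{-2}\le s_0^{-2}+6\lambda_{\max}\sum_{j<k}\alpha_j.$$

If $x_k$ is obtained within $N$ cycles, Theorem 4.1 bounds the sum by $1+(4/\eta)\log(\Gamma N)$. Finally, $f(x_k)-f_*\ge s_k^4/4$.

(c) Suppose that $\alpha_j<\sigma_1(1-\gamma)/2$. Then (4) failed for some $\alpha<(1-\gamma)/2$. Since $f$ is quadratic, this failure and (5) give

$$\alpha\,d_j^T\nabla^2f\,d_j>(1-\gamma)\|d_j\|^2/\lambda_j.$$

The quotient in Step 3 therefore lies in $[\lambda_{\min},\lambda_j/2)$, and $\lambda_{j+1}<\lambda_j/2$. This cannot happen $J$ times in a row. Thus $\sum_{j<k}\alpha_j\ge\sigma_1(1-\gamma)\lfloor k/J\rfloor/2$, and Theorem 4.1 applies. □

**Remarks**

1. Warm starts do not remove the bound in (a). Suppose that $\lambda_k$ is constant and that each inner loop continues from the previous increments, performing at least one cycle. An outer step lowers $u$, so it can only increase $A$. Lemma 4.1 then holds with $\ell$ equal to the total number of cycles so far, and so does Theorem 4.1. In (a), the step is constant up to iteration $K-1$ if $\lambda_0=\lambda_{\max}\le1/\varepsilon$.

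2. If $\Omega_1$ is replaced by $\{v\ge0\}$, the same computation gives $\tau_\ell=(\lambda_k-u_k)2^{-\ell}$, and (19) and (20) are unchanged. So even for two half-spaces, the cost of iteration $k$ grows at least linearly in $\sum_{j<k}\alpha_j$.

### 4.2 Arbitrary inner solvers

We now drop Dykstra's algorithm, test (11) and the line search. Say that a sequence $x_0,\dots,x_K$ in $\Omega$ has *margin* $\xi\ge0$ if, for each $k<K$, there are $\lambda_k\in(0,1]$, $\omega_k\ge0$ and $\tilde y_k\in\mathbb R^n$ with

$$x_{k+1}=x_k+\omega_k(\tilde y_k-x_k),\qquad Q_k(\tilde y_k-x_k)\le-q_k+\lambda_k\xi.\tag{21}$$

The target $\tilde y_k$ need not be feasible or close to the projection. By (8), margin $0$ means that all targets are exterior. The bound $\lambda_k\le1$ is a normalization, obtained by multiplying $f$ by $\lambda_{\max}$.

A *method* knows $f$ and $x_0$, and may use randomness, unlimited computation and unlimited memory. It learns about the sets only through *calls*. A call returns either the projection of a chosen point onto a chosen $\Omega_i$, or the intersection of $\Omega$ with a chosen line.

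**Theorem 4.2.** *Let $0<\varepsilon\le1$ and $\xi\ge0$, and let the integer $N\ge0$ satisfy*

$$46(N+1)\le\min\big\{\exp(1/(32\varepsilon)),\ \xi^{-1/2}\big\},\tag{22}$$

*where $0^{-1/2}=\infty$. There exist a dimension $n=O((N+1)^7)$, a point $x_0$ and an affine $f$ with $\|\nabla f\|\le2$, with the following property. For every method that makes at most $N$ calls, there are compact convex sets $\Omega_1,\Omega_2$ with*

$$B(x_0,1/5)\subset\Omega\subset B(x_0,11)$$

*on which, with probability at least $1/2$, the method fails to output a sequence of margin $\xi$ that contains an $\varepsilon$-optimal point.*

To construct the sets, put

$$\nu=2N+2,\quad m=\nu-1,\quad\theta=\nu^{-3/2},\quad\kappa=\frac{\nu^{-5/2}}{16},\quad\Delta=\frac1{32\nu^2},\quad\chi=\sqrt{1-\nu^{-2}}.$$

Let $e_{-2},e_{-1},e_0,\dots,e_m$ be orthonormal vectors in $\mathbb R^{n-1}$, where $n=2048\nu^7+m+4$. The first three are fixed, and the others will be random. For $i=1,2$, let $S_i$ be the convex set of all $w$ with $\|w\|\le1$ and

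$$\Big(\sum_{1\le j\le m,\ j\equiv i\ (\mathrm{mod}\ 2)}\big[(e_{j-1}-e_j)^Tw-\kappa\big]_+^2\Big)^{1/2}\le e_{-1}^Tw.\tag{23}$$

Write $x=(w,s)$, and define $\Omega_i=S_i\times[-10,10]$, $x_0=(e_{-1}/2,0)$ and

$$f(w,s)=\psi(w)+\varepsilon s,\qquad\psi(w)=1+(e_{-1}-\chi e_{-2}-\nu\theta e_0)^Tw.$$

Then $\|\nabla f\|\le2$ and $\Omega\subset B(x_0,11)$. On $B(x_0,1/5)$, the left side of (23) is at most $\sqrt2/5$ and the right side is at least $3/10$. So this ball lies in $\Omega$.

The unit vector $w_*=\chi e_{-2}+\theta\sum_{j=0}^me_j$ belongs to $S_1\cap S_2$, and $\psi(w_*)=0$.

**Lemma 4.2.** *For every $w\in S_1\cap S_2$, we have $\psi(w)\ge\frac12\|w-w_*\|^2-\Delta$.*

*Proof.* Put $\mu_j=(\nu-j)\theta$. Summation by parts gives

$$\psi(w)=(1-w_*^Tw)+e_{-1}^Tw-\sum_{j=1}^m\mu_j(e_{j-1}-e_j)^Tw.$$

We have $\sum_j\mu_j^2\le1/3$ and $\kappa\sum_j\mu_j\le\kappa\sqrt\nu/2=\Delta$. By the Cauchy–Schwarz inequality and (23) for both values of $i$, the last sum is at most $\sqrt{2/3}\,e_{-1}^Tw+\Delta$. Finally, $e_{-1}^Tw\ge0$, and $1-w_*^Tw\ge\frac12\|w-w_*\|^2$ because $\|w\|\le1$. □

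The next lemma is the central step. It shows that the sequence cannot make progress in $s$ without minimizing $\psi$ very accurately.

**Lemma 4.3.** *Under (22), every sequence $x_k=(w_k,s_k)$ of margin $\xi$ that starts at $x_0$ and contains an $\varepsilon$-optimal point has $\psi(w_k)<\Delta$ for some $k$.*

*Proof.* Suppose that $\psi_k=\psi(w_k)\ge\Delta$ for every $k$. Since $f_*\le f(w_*,-10)=-10\varepsilon$, the $\varepsilon$-optimal point has $s\le-9$. Let $K$ be the first index with $s_K\le-8$.

Fix $k<K$. Lemma 4.2 gives $\|w_k-w_*\|^2\le4\psi_k$. The step $(\lambda_k(w_*-w_k)/4,\,-\lambda_k\varepsilon)$ is feasible, and so

$$q_k\ge\lambda_k\psi_k/8+\lambda_k\varepsilon^2/2.$$

Write $\tilde y_k=(\tilde w,\tilde s)$ and $t_k=|\tilde s-s_k+\lambda_k\varepsilon|$. Then

$$Q_k(\tilde y_k-x_k)\ge\psi(\tilde w)-\psi_k+\frac{t_k^2}{2\lambda_k}-\frac{\lambda_k\varepsilon^2}2.$$

By (22), $\xi\le\Delta/16\le\psi_k/16$. Since $\psi$ is affine, (21) now yields

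$$\psi_k-\psi_{k+1}\ge\omega_k\Big(\frac{\lambda_k\psi_k}{16}+\frac{t_k^2}{2\lambda_k}\Big)\ge\omega_kt_k\sqrt{\psi_k/8}.\tag{24}$$

It follows that $\sqrt{\psi_k}-\sqrt{\psi_{k+1}}\ge\omega_kt_k/\sqrt{32}$. As $\psi_0=3/2$, we obtain $\sum_{k<K}\omega_kt_k\le\sqrt{48}<7$.

On the other hand, $s_{k+1}\ge s_k-\omega_k\lambda_k\varepsilon-\omega_kt_k$, with $s_0=0$ and $s_K\le-8$. Hence $\sum_{k<K}\omega_k\lambda_k>1/\varepsilon$. The first inequality in (24), together with (22), then gives

$$\psi_K\le\tfrac32\exp(-1/(16\varepsilon))<\Delta.$$

This is a contradiction. □

**Lemma 4.4.** *Let $e_1,\dots,e_m$ be a uniformly random orthonormal family orthogonal to $e_{-2},e_{-1},e_0$. A method that makes at most $N$ calls outputs a feasible sequence containing a point with $\psi<\Delta$ with probability at most $1/2$.*

*Proof.* Fix the random choices of the method. Consider a simulated run in which call number $a$ is answered after deleting the terms $j>a$ from (23). The query of that call then depends only on $e_1,\dots,e_{a-1}$, and the output depends only on $e_1,\dots,e_N$.

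We associate with this run at most $2N+1=m$ test vectors, each of norm at most $1$.

* If call $a$ projects onto the $i$-th set, take the $w$-part of the answer. If $a\equiv i\pmod 2$, it depends only on $e_1,\dots,e_a$, and we test it against $e_j$ for $j>a$. Otherwise it depends only on $e_1,\dots,e_{a-1}$, and we test it against $e_j$ for $j\ge a$.

* If call $a$ concerns a line, intersect that line with $B(0,1)\times[-10,10]$. Take the $w$-parts of the two endpoints, if the intersection is nonempty. Test them against $e_j$ for $j\ge a$.

* Take the $w$-part of the first output point with $\|w\|\le1$ and $\psi(w)<\Delta$, if there is one. Test it against $e_j$ for $j>N$.

In every test, $e_j$ is conditionally uniform on the unit sphere of a subspace of dimension at least $2048\nu^7$. By Chebyshev's inequality, all tested inner products have absolute value at most $\kappa/2$, except with probability

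$$\frac{4m^2}{2048\nu^7\kappa^2}\le\frac12.$$

On this event, the deleted terms of (23) vanish at every simulated projection and along every queried segment. A projection onto a larger set that lies in the smaller set is also the projection onto the smaller set. So all simulated answers are correct, and the simulated run is the real one.

If the last test vector $w$ exists, then $|e_j^T(w-w_*)|\ge\theta/2$ for the $\nu/2$ indices $j>N$. Thus $\frac12\|w-w_*\|^2\ge\nu\theta^2/16=2\Delta$. By Lemma 4.2 and $\psi(w)<\Delta$, the corresponding output point is infeasible. This proves the claim. □

*Proof of Theorem 4.2.* By Lemmas 4.3 and 4.4, the method succeeds with probability at most $1/2$, averaged over the random family. The same bound therefore holds for some fixed family. □

**Remark.** Both terms in (22) are nearly attained. Take $\lambda_{\min}=\lambda_{\max}=1$, and note that a cycle with its pull-back costs $p+1$ calls. By Lemma 3.3, the accelerated algorithm with the moving anchor has margin $0$, and Theorem 3.1(a) bounds its work.

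For $0<\xi\le\varepsilon^2$, use the accelerated algorithm with the fixed anchor, and continue each inner loop until $Q_k(x^\ell-x_k)\le a_\ell+\xi$ also holds. This gives margin $\xi$, with $\tilde y_k=x^\ell$. By (16), each iteration takes $C\xi^{-1/2}$ cycles.

Let $W$ be the least dimension-free number of calls that guarantees an $\varepsilon$-optimal point with margin $\xi$, over convex problems satisfying Assumption A with $p=2$, $r=1/5$, $D=11$, $G=2$ and $L=1$. For $0\le\xi\le\varepsilon^2$, we have shown that

$$c\min\{\exp(c/\varepsilon),\ \xi^{-1/2}\}-1\ \le\ W\ \le\ C\min\{\exp(C/\varepsilon),\ \varepsilon^{-1}\xi^{-1/2}\}.$$

## 5 Final remarks

The point toward which feasibility is restored decides whether the worst-case work is exponential or polynomial. With the accelerated inner solver held fixed, moving toward $x_k$ costs $\exp(\Theta(1/\varepsilon))$ cycles on convex problems, while moving toward $x_0$ costs $O(\varepsilon^{-2})$.

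More generally, Theorem 4.2 shows that a feasible method of the form (21) can have dimension-free polynomial work only if it sometimes aims at points that are worse than the exact projection by an inverse polynomial amount. The fixed anchor permits this at the cost of one stored vector.

These results do not conflict with the experiments of [4], which concern a polyhedral set and runs of at most 34 outer iterations. Our bounds in $\varepsilon$ treat $\lambda_{\max}$ as fixed, and say nothing about steps of order $1/\varepsilon$. Theorem 4.2 does not cover nonscalar metrics or outer momentum. It also does not contain Theorem 4.1, since Dykstra's iterates need not be exterior. We do not claim that the polynomial exponents in Theorem 3.1(b) are optimal.
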